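# Byzantine-Robust Muon Pays for the Rank of Heterogeneity, Not Its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for Byzantine-robust learning have an error floor proportional to a norm of the disagreement between honest workers. Muon discards the singular values of its update, so we ask whether a large disagreement confined to a few directions needs to cost that much. It does not, provided the aggregator keeps the disagreement from spreading to other directions. We construct a parameter-free rule whose error is controlled in every singular value at once, for any Byzantine minority. With this rule, the non-convex floor of Muon has order $\sum_j\min\{\lambda_j,\zeta_j/(1-2\delta)\}$. Here $\lambda_j$ and $\zeta_j$ bound the $j$-th singular values of the gradient and of the disagreement, and $\delta$ is the Byzantine fraction. No algorithm does better by more than an absolute constant, and an analogous statement holds for star-convex objectives. For $d\times d$ gradients of operator norm at most one and disagreement of rank $r$ and size $R$, the best previous bound is $O(\min\{d,rR\})$. We show that the floor is $\Theta(\min\{d,R\sqrt{rd}\})$ with the Euclidean geometric median, $\Theta(\min\{d,r\log(1+R)\})$ with the nuclear-norm median, and $\Theta(r)$ with the new rule. SGD, normalized SGD and sign updates have floor $d$ already for $r=1$ and large $R$, under every robust aggregator.

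## 1 Introduction

Most parameters of a neural network are arranged in matrices, and the Muon optimizer (Jordan et al., 2024) exploits this by stepping along the polar factor of its momentum. The step minimizes a linear model over an operator-norm ball, so stationarity is naturally measured in the nuclear norm (Kovalev, 2025).

In distributed training, some workers may be Byzantine and send arbitrary messages. The standard defense applies a robust aggregator to worker momenta (Karimireddy et al., 2021). If honest workers hold different data, an error floor remains. In Euclidean geometry, upper and lower bounds on this floor are known in terms of the norm of the honest disagreement (Karimireddy et al., 2022; Allouah et al., 2023a,b; Ruan et al., 2026). Bolatov et al. (2026) treat normalized updates.

Malinovsky, Demidovich and Richtárik (2026) carry this theory over to Muon. Their floor is proportional to the mean nuclear norm of $\nabla f_i-\nabla f$, and they realize their aggregation premise with the nuclear-norm geometric median. Their experiments use the Euclidean geometric median, or RFA (Pillutla et al., 2022). They find that Muon outperforms SGD, normalized SGD and sign updates under attack. Their analysis is the same in every norm, so it does not single out Muon.

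A nuclear-norm bound does not distinguish an error with one singular value equal to $d$ from an error with $d$ singular values equal to one. Muon does distinguish them. As we show, the first costs about one direction's worth of progress, whereas the second can cost all of it. This suggests a question.

*If honest workers disagree strongly, but only in a few singular directions, how many directions of the Muon step can the Byzantine workers take over?*

The answer depends sharply on the aggregator, as Table 1 shows.

**Table 1.** Worst-case floor for $\|\nabla f\|_*$ on $d\times d$ matrices when $\|\nabla f\|_{\rm op}\le1$ and each $\nabla f_i-\nabla f$ has rank at most $r$ and operator norm at most $R$, where $R\ge1$. The Byzantine fraction is fixed.

| Update | Aggregator | Floor | Source |
|---|---|---|---|
| Muon | robust in nuclear norm | $O(\min\{d,rR\})$ | Malinovsky et al. (2026) |
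| SGD, normalized, sign | any robust rule | $d$, once $R\gtrsim d$ | Theorem 6 |
| Muon | Euclidean median | $\Theta(\min\{d,R\sqrt{rd}\})$ | Theorem 6 |
| Muon | nuclear-norm median | $\Theta(\min\{d,r\log(1+R)\})$ | Theorems 5, 6 |
| Muon | Algorithm 1 | $\Theta(r)$, optimal | Theorems 2, 6 |

The closest work on low-rank perturbations is by Jiang, Semenov and Stich (2026). They show that spectral clipping tolerates large low-rank gradient noise that is random, centered and spread over directions. Our perturbations are persistent, may be aligned with the gradient, and come with an adversary who can send full-rank matrices. Davis and Drusvyatskiy (2025) relate the speed of spectral updates to gradients whose singular values are spread out. Here the same feature produces robustness. Steinhardt, Charikar and Valiant (2018) robustly recover a low-rank approximation of a data matrix whose columns are the samples. Their guarantee, like ours, loses a constant factor in both rank and norm, but it concerns one prescribed rank and a different estimation problem.

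## 2 Contribution

- **An aggregator that controls every singular value.** For every matrix $A$ and every $r\ge 0$, its output satisfies $s_{17r+1}(\hat Z-A)\le17\operatorname{med}_i s_{r+1}(Z_i-A)$ (Theorem 1). It needs no rank, radius or Byzantine fraction as input.
- **Optimal floors.** We bound the resulting floor for non-convex and star-convex objectives, allowing heterogeneity that is unbounded in every norm (Theorems 2 and 3). Lower bounds for all algorithms match up to absolute constants (Theorem 4).
- **The spectrum of the nuclear-norm median.** This median is robust in all unitarily invariant norms simultaneously. Under low-rank disagreement, its error has exponentially decaying singular values (Theorem 5). An explicit attack shows that the resulting logarithm in Table 1 is necessary.
- **A robustness advantage of orthogonalization.** Under rank-one disagreement, Muon has floor $O(1)$, while the three baseline updates have floor $d$ (Theorem 6).

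## 3 Preliminaries

Let $\mathcal X=\mathbb R^{d_1\times d_2}$ and $d=\min\{d_1,d_2\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, with $s_j(X)=0$ for $j>d$.

There are $n=G+b$ workers. An unknown set $\mathcal G$ of $G$ workers is good, and the other $b<G$ are Byzantine. The problem is
$$\min_{x\in\mathcal X}\ f(x):=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad f_{\inf}:=\inf f>-\infty .$$
We set $\Delta_0=f(x^0)-f_{\inf}$, $\delta=b/n$, and
$$\gamma:=\frac{2G}{G-b}=\frac{2(1-\delta)}{1-2\delta}.$$

**Robust aggregation.** For $n$ nonnegative numbers $y_i$, let $\operatorname{med}_i y_i$ be the $(\lfloor n/2\rfloor+1)$-th smallest. At least $n/2-b=(G-b)/2$ good indices have $y_i$ at least this large. Hence
$$\operatorname{med}_i y_i\le\frac\gamma G\sum_{i\in\mathcal G}y_i. \tag{1}$$

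**Definition 1 (Singular-value robustness).** A rule $(Z_1,\dots,Z_n)\mapsto\hat Z$ is *$(a,c)$-singular-value robust* if, for all inputs, all $A\in\mathcal X$ and all integers $r\ge0$,
$$s_{ar+1}(\hat Z-A)\le c\,\operatorname{med}_i s_{r+1}(Z_i-A).$$

The case $r=0$ is robustness in operator norm. At the other extreme, if most messages differ from $A$ by matrices of rank at most $r$, then $\hat Z-A$ has rank at most $ar$. Those matrices may be arbitrarily large, and their singular subspaces may be unrelated.

**Byzantine-robust Muon.** We use the method of Malinovsky et al. (2026). Let $g_i^k$ be the stochastic gradient of worker $i$ at $x^k$. Good workers start from $m_i^0=g_i^0$, and
$$\begin{aligned}
m^k&=\mathrm{Agg}(m_1^k,\dots,m_n^k),\\
x^{k+1}&=(1-\beta)x^k-\eta S^k,\qquad S^k\in\partial\|m^k\|_*,\\
m_i^{k+1}&=(1-\alpha)m_i^k+\alpha g_i^{k+1},\qquad i\in\mathcal G .
\end{aligned}\tag{2}$$
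Here $\eta>0$, $\alpha\in(0,1]$ and $\beta\in[0,1)$, and Byzantine messages are arbitrary. The set $\partial\|X\|_*$ consists of all $S$ with $\|S\|\le1$ and $\langle S,X\rangle=\|X\|_*$. Equivalently, $\|S\|\le1$, and $Sv=u$ and $S^\top u=v$ for every singular pair $(u,v)$ of $X$ with a positive singular value. The polar factor is one such $S$.

**Assumptions.** The first two are standard.

**Assumption 1 (Stochastic gradients).** For $i\in\mathcal G$, conditionally on the past, $g_i^k-\nabla f_i(x^k)$ has mean zero and second Frobenius moment at most $\sigma^2$.

**Assumption 2 (Smoothness).** For $i\in\mathcal G$ and all $x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$.

We measure heterogeneity separately in each singular value:
$$\zeta_j(x):=\frac1G\sum_{i\in\mathcal G}s_j\big(\nabla f_i(x)-\nabla f(x)\big).$$
The quantity bounded by Malinovsky et al. is $\sum_j\zeta_j(x)$.

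**Assumption 3 (Heterogeneity profile).** For all $x$ and $j$, $\zeta_j(x)\le\zeta_j$, where $\infty\ge\zeta_1\ge\dots\ge\zeta_d\ge0$.

**Assumption 4 (Gradient profile).** For all $x$ and $j$, $s_j(\nabla f(x))\le\lambda_j$, where $\infty\ge\lambda_1\ge\dots\ge\lambda_d\ge0$.

Because infinite entries are allowed, these two assumptions describe problem classes without excluding any problem.

Label skew gives a natural example. Suppose class $c\in\{1,\dots,r\}$ has target $y_c$ and features $a_c+\omega$, where $\omega$ is centered noise with the same law in every class. If worker $i$ has class proportions $p_{ic}$, with honest average $\bar p_c$, then least-squares regression gives
$$\nabla f_i(x)-\nabla f(x)=\sum_{c=1}^r(p_{ic}-\bar p_c)(xa_c-y_c)a_c^\top .$$
This is in general unbounded, but $\zeta_j=0$ is valid for all $j>r$.

## 4 Singular-Value Robust Optimization

### 4.1 Algorithm Description

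For a single index $r$, it is enough to select the message closest to a majority, with $s_{r+1}$ playing the role of distance. This is the classical metric median (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). However, different indices select different messages. Algorithm 1 merges them by clipping around each selected message in turn.

The operation $\operatorname{clip}_t$ replaces every singular value $s$ by $\min\{s,t\}$. Each merging step is thus a spectral form of centered clipping (Karimireddy et al., 2021). The scales are chosen by doubling, as in hierarchical clustering (Dasgupta and Long, 2005).

> **Algorithm 1: Spectral Medoid Clipping (SMC)**
>
> **Input:** $Z_1,\dots,Z_n\in\mathcal X$.
>
> 1. For $r\ge0$, let $\tau_r=\min_i\operatorname{med}_l s_{r+1}(Z_l-Z_i)$. Let $C(r)$ be the first message $Z_i$ attaining the minimum.
> 2. Set $r_0=0$. While $\tau_{r_p}>0$, let $r_{p+1}$ be the least integer $r\ge2r_p$ with $\tau_r\le\tau_{r_p}/2$. Let $r_P$ be the last value produced.
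> 3. Set $Y_P=C(r_P)$. For $p=P-1,\dots,0$, set
> $$Y_p=C(r_p)+\operatorname{clip}_{3\tau_{r_p}}\big(Y_{p+1}-C(r_p)\big).$$
>
> **Output:** $\hat Z=Y_0$.

Since $\tau_r=0$ for $r\ge d$, we have $P\le2+\log_2d$. The rule therefore needs at most $\binom n2+2+\log_2d$ singular value decompositions.

**Theorem 1 (Aggregation).** *SMC is $(17,17)$-singular-value robust, for all $n$, $d_1$ and $d_2$.*

The proof is in Appendix A, where we also show that no rule achieves $a=1$.

### 4.2 Convergence Guarantees

Proofs for this section are in Appendices B–D. The link between Theorem 1 and optimization is Lemma 1. It shows that an error $E$ in a gradient $A$ reduces the progress of a Muon step by at most $2\sum_j\min\{s_j(A),s_j(E)\}$. The usual analysis charges $2\|E\|_*$.

**Theorem 2 (Non-convex case).** *Let Assumptions 1 and 2 hold, and run (2) with SMC and $\beta=0$. Define*
$$\Phi(x):=34\sum_{j=1}^d\min\{s_j(\nabla f(x)),\,17\gamma\zeta_j(x)\},$$
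$$\mathcal E_K:=\frac{\Delta_0}{\eta K}+\frac{L\eta}2+578\gamma\Big(\frac{L\eta}\alpha+\sigma\sqrt{d\alpha}+\frac{\sigma\sqrt d}{\alpha K}\Big).$$
*Then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\|\nabla f(x^k)\|_*-\Phi(x^k)\big]\le\mathcal E_K. \tag{3}$$
*For each $\varepsilon>0$, with probability at least $1-\mathcal E_K/\varepsilon$, some $k<K$ satisfies $\|\nabla f(x^k)\|_*\le\Phi(x^k)+\varepsilon$. If Assumptions 3 and 4 also hold, then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|_*\le34\sum_{j=1}^d\min\{\lambda_j,17\gamma\zeta_j\}+\mathcal E_K .$$

The choice $\eta=K^{-3/4}$, $\alpha=K^{-1/2}$ gives $\mathcal E_K=O(K^{-1/4})$. Since $\Phi(x)\le578\gamma\sum_j\zeta_j(x)$, inequality (3) recovers the guarantee of Malinovsky et al. for the nuclear-norm median up to absolute constants.

With Assumption 4, their result gives a floor of order $\min\{\sum_j\lambda_j,\gamma\sum_j\zeta_j\}$. Theorem 2 moves the minimum inside the sum, which can gain a factor of order $d$.

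The theorem is also informative when no magnitude is bounded. Under rank-$r$ disagreement, Muon reaches a point where
$$\|\nabla f\|_*\le\varepsilon+34\sum_{j\le r}s_j(\nabla f).$$
So the adversary cannot stall the method until the gradient is small, or a constant fraction of its nuclear norm lies in $r$ directions.

For star-convex objectives, smoothness takes the place of Assumption 4.

**Theorem 3 (Star-convex case).** *Let Assumptions 1–3 hold. Suppose $f$ is star-convex about a minimizer $x^*$, and $\nabla f$ is $L_F$-Lipschitz in Frobenius norm. Run (2) with SMC, $0<\beta<\alpha\le1$, and $D:=\eta/\beta\ge\max\{\|x^0\|,\|x^*\|\}$. Then, with $\theta=1-\beta/2$,*
$$\begin{aligned}\mathbb Ef(x^K)-f(x^*)\le{}&\theta^K\Delta_0+136\sum_{j=1}^d\min\{L_FD^2,\,9\gamma D\zeta_j\}\\&+1156\gamma D\Big(\frac{3L\eta}\alpha+\sigma\sqrt d\,\big(\sqrt\alpha+\theta^K\big)\Big).\end{aligned}$$

For fixed $D$, every term except the sum vanishes as $\alpha\to0$, $\beta/\alpha\to0$ and $\beta K\to\infty$. Rank-$r$ disagreement of any size therefore leaves a gap of $O(rL_FD^2)$. An arbitrary point of the ball $\|x\|\le D$ can have a gap of $2dL_FD^2$.

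Both floors are optimal, including their dependence on $\delta$.

**Theorem 4 (Lower bounds).** *Let $1\le b<G$. Consider any randomized algorithm with output $\hat x$, and allow it to read the whole function that each worker claims to hold.*

*(i) For every $L>0$ and all profiles with $\min\{\lambda_1,\zeta_1\}<\infty$, some problem satisfying Assumptions 2–4 has*
$$\mathbb E\|\nabla f(\hat x)\|_*\ge\frac14\sum_j\min\{\lambda_j,\gamma\zeta_j\}.$$

*(ii) For all $L_F,D>0$ and every profile $\zeta$, some convex $L_F$-smooth quadratic problem satisfying Assumption 3, with $\|x^*\|\le D$, has*
$$\mathbb Ef(\hat x)-f(x^*)\ge\frac18\sum_j\min\{L_FD^2,\gamma D\zeta_j\}.$$

### 4.3 The Nuclear-Norm Median

We next examine the aggregator that Malinovsky et al. use to realize their premise:
$$M\in\arg\min_X\sum_{i=1}^n\|X-Z_i\|_* .$$
A geometric median is robust in the norm that defines it (Minsker, 2015; Malinovsky et al., 2026). This particular median controls much more.

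**Theorem 5 (Spectrum of the median).** *Every nuclear-norm median $M$ satisfies the following for all $A\in\mathcal X$.*

*(i) For every unitarily invariant norm $\mathsf N$,*
$$\mathsf N(M-A)\le\frac\gamma G\sum_{i\in\mathcal G}\mathsf N(Z_i-A).$$

*(ii) For all real $a_1\ge\dots\ge a_d\ge0$,*
$$\sum_j\min\{a_j,s_j(M-A)\}\le\frac{8\gamma}G\sum_{i\in\mathcal G}\sum_ja_j\log\Big(1+\frac{s_j(Z_i-A)}{a_j}\Big),$$
*where terms with $a_j=0$ are zero.*

*(iii) Under Assumptions 1 and 2, inequality (3) holds for this aggregator with*
$$\Phi(x)=16\gamma\sum_js_j(\nabla f(x))\log\Big(1+\frac{\zeta_j(x)}{s_j(\nabla f(x))}\Big).$$

Suppose each good $Z_i-A$ has rank at most $r$ and norm at most $R$. Taking all the weights in (ii) equal to $s_j(M-A)$ gives
$$s_j(M-A)\le\frac{R}{e^{j/(8\gamma r)}-1}.$$
The error need not have low rank, however. In Appendix F, the good messages differ in a single row and the adversary makes the error almost full rank. Theorem 5 is proved in Appendix E.

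## 5 Comparison of Aggregators and Update Geometries

Let $d_1=d_2=d\ge2$, $1\le r\le d$ and $R\ge1$. The class $\mathcal P(r,R)$ consists of the problems that satisfy Assumptions 1 and 2 for some $\sigma$ and $L$, and for which, at every $x$ and every good $i$,
$$\|\nabla f(x)\|\le1,\qquad\operatorname{rank}(\nabla f_i(x)-\nabla f(x))\le r,\qquad\|\nabla f_i(x)-\nabla f(x)\|\le R .$$
The *floor* of a method is the supremum, over these problems and all attacks, of
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|_*,$$
with $\beta=0$, $\eta=K^{-3/4}$ and $\alpha=K^{-1/2}$. It never exceeds $d$.

Call an aggregator *exact* if it returns $Z$ whenever at least $G$ messages equal $Z$. Any guarantee that bounds the error by a multiple of the honest dispersion forces exactness.

**Theorem 6 (Separations).** *Let $G$ be even and $1\le b<G$. On $\mathcal P(r,R)$, with constants depending only on $b/G$:*

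1. *Muon with SMC has floor at most $34r$, and every method has floor at least $rb/(2G)$.*
2. *Muon with the nuclear-norm median has floor $\Theta(\min\{d,r\log(1+R)\})$.*
3. *Muon with the Frobenius geometric median has floor $\Theta(\min\{d,R\sqrt{rd}\})$.*
4. *Replace $S^k$ in (2) by $m^k$, by $m^k/\|m^k\|_F$, or by the entrywise sign of $m^k$. If $R\ge2dG/b$, the floor equals $d$ for every exact aggregator.*

*The lower bounds hold with exact gradients and for every choice of $\eta$ and $\alpha$.*

The upper bound in part 3 is the known norm-conversion bound. The lower bound shows that its factor $\sqrt d$ is real. Parts 2–4 show that the floor $O(r)$ depends on both the aggregator and the update.

**Scope and limitations.** We have not optimized constants, and the bound $34r$ is useful only when $r\ll d$. SMC is much more expensive than RFA, and we report no experiments. The results concern exact orthogonalization, and parts 2 and 3 of Theorem 6 concern exact medians without bucketing. Part 4 is a worst-case separation. It does not establish that this mechanism causes the gaps observed by Malinovsky et al.

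## 6 Conclusion

The optimal Byzantine floor for matrix problems is the overlap of two spectra, that of the gradient and that of the honest disagreement. Muon attains it when the aggregator controls every singular value, and SMC does so without tuning. In particular, low-rank disagreement can be arbitrarily large at a cost set by its rank. With the nuclear-norm median the cost grows logarithmically in its size, and with the Euclidean median it grows linearly.

# Appendix

We use the following classical facts (Bhatia, 1997, Chapters II–IV).

- **Weyl:** $s_{i+j+1}(X+Y)\le s_{i+1}(X)+s_{j+1}(Y)$ for $i,j\ge0$.
- **Mirsky:** $\sum_j|s_j(X)-s_j(Y)|\le\|X-Y\|_*$.
- **Ky Fan:** If $\|Q\|\le1$ and $\operatorname{rank}Q\le p$, then $\langle X,Q\rangle\le\sum_{j\le p}s_j(X)$. For orthonormal $v_1,\dots,v_p$, we have $\sum_j\|Xv_j\|^2\le\sum_{j\le p}s_j(X)^2$. The square root of the last sum is a norm of $X$.
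- **Fan dominance:** If $\sum_{j\le p}s_j(X)\le\sum_{j\le p}s_j(Y)$ for all $p$, then $\mathsf N(X)\le\mathsf N(Y)$ for every unitarily invariant norm.

## A Analysis of the Aggregator

**Proof of Theorem 1.** Write $t_p=\tau_{r_p}$ and $C_p=C(r_p)$. Note that $\tau_r$ is nonincreasing in $r$.

*Step 1 (majorities intersect).* Any two sets of more than $n/2$ indices share an element. By Weyl's inequality, for all $X,X'$ and $r,r'\ge0$,
$$s_{r+r'+1}(X-X')\le\operatorname{med}_ls_{r+1}(Z_l-X)+\operatorname{med}_ls_{r'+1}(Z_l-X'). \tag{4}$$

*Step 2 (each clipping step has low rank).* By construction, $\|Y_p-C_p\|\le3t_p$ for every $p\le P$. For $p<P$, inequality (4) and $t_{p+1}\le t_p/2$ give
$$s_{r_p+r_{p+1}+1}(Y_{p+1}-C_p)\le3t_{p+1}+(t_{p+1}+t_p)\le3t_p .$$
Clipping at level $3t_p$ therefore changes at most $r_p+r_{p+1}$ singular values, so $\operatorname{rank}(Y_p-Y_{p+1})\le r_p+r_{p+1}$. Since $r_{l+1}\ge2r_l$,
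$$\operatorname{rank}(Y_0-Y_p)\le r_p+2\sum_{l<p}r_l\le3r_p .$$

*Step 3 (a bound at each scale).* Fix $A$ and $r$, and let $\vartheta=\operatorname{med}_ls_{r+1}(Z_l-A)$. By (4), $s_{r_p+r+1}(C_p-A)\le t_p+\vartheta$. Decompose
$$Y_0-A=(Y_0-Y_p)+(Y_p-C_p)+(C_p-A).$$
Weyl's inequality then gives, for every $p\le P$,
$$s_{4r_p+r+1}(Y_0-A)\le4t_p+\vartheta. \tag{5}$$

*Step 4 (choice of scale).* More than half of the indices satisfy $s_{r+1}(Z_l-A)\le\vartheta$. Any two of them satisfy $s_{2r+1}(Z_l-Z_i)\le2\vartheta$. Hence $\tau_{2r}\le2\vartheta$.

Let $p$ be the largest index with $r_p\le2r$. If $t_p\le2\tau_{2r}$, then (5) gives $s_{9r+1}(Y_0-A)\le17\vartheta$.

Otherwise $t_p>2\tau_{2r}\ge0$, so $p<P$. The integer $\max\{2r,2r_p\}$ meets both conditions in the definition of $r_{p+1}$. Thus $2r<r_{p+1}\le4r$, and $t_{p+1}\le\tau_{2r}\le2\vartheta$. Applying (5) at $p+1$ gives $s_{17r+1}(Y_0-A)\le9\vartheta$.

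In both cases $s_{17r+1}(Y_0-A)\le17\vartheta$. ∎

**Remark 1 (Some loss in the index is necessary).** No rule is $(1,c)$-singular-value robust for any $c$. Take the messages $0,I,2I$ in $\mathbb R^{2\times2}$, and fix distinct $u,v\in\{0,1,2\}$. Every $A$ with eigenvalues $u,v$ has $\operatorname{med}_is_2(Z_i-A)=0$. Such a rule would therefore satisfy
$$0=\det(\hat Z-A)=\det\hat Z-\operatorname{tr}(\operatorname{adj}(\hat Z)A)+uv$$
for all these $A$. They affinely span the hyperplane $\operatorname{tr}A=u+v$, so $\hat Z$ is a scalar matrix, and then $\hat Z\in\{uI,vI\}$. This cannot hold for all three pairs.

## B Analysis for Non-Convex Functions

**Lemma 1 (Alignment).** *If $S\in\partial\|A+E\|_*$, then*
$$\|A\|_*-\langle A,S\rangle\le2\sum_j\min\{s_j(A),s_j(E)\}.$$

*Proof.* Mirsky's inequality for $A$ and $-E$ gives
$$\langle A,S\rangle=\|A+E\|_*-\langle E,S\rangle\ge\sum_j|s_j(A)-s_j(E)|-\sum_js_j(E).$$
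Now use $a+e-|a-e|=2\min\{a,e\}$. ∎

Put $q=1-\alpha$. Define the mean tracking error and the lost progress by
$$e_k:=\frac1G\sum_{i\in\mathcal G}\|m_i^k-\nabla f_i(x^k)\|_*,\qquad\rho_k:=\|\nabla f(x^k)\|_*-\langle\nabla f(x^k),S^k\rangle .$$
The next estimate is standard (Cutkosky and Mehta, 2020; Kovalev, 2025).

**Lemma 2 (Momentum error).** *Under Assumptions 1 and 2, if all steps satisfy $\|x^{l}-x^{l-1}\|\le h$, then*
$$\mathbb Ee_k\le Lh/\alpha+\sigma\sqrt d\,(q^k+\sqrt\alpha).$$

*Proof.* Let $\xi_i^l=g_i^l-\nabla f_i(x^l)$. Unrolling the momentum recursion gives
$$m_i^k-\nabla f_i(x^k)=\sum_{l=1}^kq^{k-l+1}\big(\nabla f_i(x^{l-1})-\nabla f_i(x^l)\big)+\Big(q^k\xi_i^0+\alpha\sum_{l=1}^kq^{k-l}\xi_i^l\Big).$$
The first sum has nuclear norm at most $Lh/\alpha$. The bracket is a sum of martingale differences, with second Frobenius moment at most $\sigma^2(q^{2k}+\alpha)$. Apply $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ and Jensen's inequality. ∎

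Momentum mixes gradients from different points, so it need not preserve low rank. Mirsky's inequality absorbs this effect into $e_k$. It gives numbers $\epsilon_j\ge0$ such that
$$\frac1G\sum_{i\in\mathcal G}s_j\big(m_i^k-\nabla f(x^k)\big)\le\zeta_j(x^k)+\epsilon_j,\qquad\sum_j\epsilon_j\le e_k. \tag{6}$$

**Lemma 3 (Lost progress).** *With SMC,*
$$\rho_k\le2\sum_{j=1}^d\min\big\{s_j(\nabla f(x^k)),\,17\gamma\zeta_{\lceil j/17\rceil}(x^k)\big\}+578\gamma e_k\le\Phi(x^k)+578\gamma e_k .$$

*Proof.* Let $A=\nabla f(x^k)$ and $l=\lceil j/17\rceil$, so that $j\ge17(l-1)+1$. Theorem 1, (1) and (6) give
$$s_j(m^k-A)\le17\gamma\big(\zeta_l(x^k)+\epsilon_l\big).$$
Insert this into Lemma 1. Each $l$ occurs at most 17 times, which gives the first inequality. The second also uses $s_j(A)\le s_l(A)$. ∎

**Proof of Theorem 2.** Smoothness and $\|S^k\|\le1$ give
$$f(x^{k+1})\le f(x^k)-\eta\|\nabla f(x^k)\|_*+\eta\rho_k+L\eta^2/2 .$$
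Summing, we obtain on every sample path and for every aggregator
$$\frac1K\sum_{k<K}\|\nabla f(x^k)\|_*\le\frac{\Delta_0}{\eta K}+\frac{L\eta}2+\frac1K\sum_{k<K}\rho_k. \tag{7}$$
By Lemma 3,
$$\frac1K\sum_{k<K}\big[\|\nabla f(x^k)\|_*-\Phi(x^k)\big]\le\frac{\Delta_0}{\eta K}+\frac{L\eta}2+\frac{578\gamma}K\sum_{k<K}e_k .$$
The right side is nonnegative. By Lemma 2 with $h=\eta$, and $\sum_kq^k\le1/\alpha$, its expectation is at most $\mathcal E_K$. Taking expectations proves (3). Markov's inequality applied to the right side proves the probability statement. The last claim follows by bounding $\Phi$ with Assumptions 3 and 4. ∎

## C Analysis for Star-Convex Functions

**Proof of Theorem 3.** Write $A=\nabla f(x^k)$ and $F_k=f(x^k)-f(x^*)$.

*Step 1 (descent).* Induction gives $\|x^k\|\le D$, so $\|x^{k+1}-x^k\|\le2\eta$. Since $\beta\|x^*\|\le\eta$, we have $-\eta\|A\|_*\le\beta\langle A,x^*\rangle$. Star-convexity gives $\langle A,x^*-x^k\rangle\le-F_k$. Therefore
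$$F_{k+1}\le F_k-\beta\langle A,x^k\rangle-\eta\|A\|_*+\eta\rho_k+2L\eta^2\le(1-\beta)F_k+\eta\rho_k+2L\eta^2 .$$

*Step 2 (absorbing the gradient).* For $a\ge0$ and $z\in[0,\infty]$,
$$2\min\{a,z\}\le\frac{a^2}{4L_FD}+\min\{4L_FD,2z\}.$$
Frobenius smoothness gives $\|A\|_F^2\le2L_FF_k$. The first inequality of Lemma 3 now yields
$$\rho_k\le\frac{F_k}{2D}+68\sum_j\min\{L_FD,9\gamma\zeta_j\}+578\gamma e_k .$$

*Step 3 (unrolling).* Use $\eta/D=\beta$ and Lemma 2 with $h=2\eta$. Since $2L\eta^2\le578\gamma L\eta^2/\alpha$,
$$\mathbb EF_{k+1}\le\theta\,\mathbb EF_k+68\eta\sum_j\min\{L_FD,9\gamma\zeta_j\}+578\gamma\eta\Big(\frac{3L\eta}\alpha+\sigma\sqrt d\,(\sqrt\alpha+q^k)\Big).$$
The theorem follows from $\sum_{k\ge0}\theta^k=2/\beta$ and
$$\sum_{k<K}\theta^{K-1-k}q^k\le\frac{\theta^K}{\alpha-\beta/2}\le\frac{2\theta^K}\beta .\qquad∎$$

## D Lower Bounds

**Proof of Theorem 4.** We use two indistinguishable instances, as in Karimireddy et al. (2022). Fix a function $f_0$ and a matrix $E$. Give $G-b$ workers the function $f_0$, give $b$ workers $f_0+\frac Gb\langle E,\cdot\rangle$, and give the other $b$ workers $f_0-\frac Gb\langle E,\cdot\rangle$.

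Every worker follows the protocol, and either of the last two groups may be the Byzantine one. The output has the same law in both cases. The honest objective is one of $f_\pm=f_0\pm\langle E,\cdot\rangle$, and in either case
$$\zeta_j(x)=\frac{b(G/b-1)+(G-b)}G\,s_j(E)=\frac4\gamma\,s_j(E). \tag{8}$$

(i) Put $\mu_j=\min\{\lambda_j,\gamma\zeta_j/2\}$, and take
$$f_0(x)=\frac12\sum_j\mu_j\sqrt{c^2+x_{jj}^2},\qquad E=\frac12\operatorname{diag}(\mu).$$
Then $f_\pm\ge0$. Assumption 2 holds for $c>0$ with $\sum_j\mu_j\le2cL$, and (8) gives Assumption 3. The matrix $\nabla f_\pm(x)$ is diagonal, and its $j$-th entry has modulus at most $\mu_j$. Since $\mu$ is nonincreasing, Assumption 4 holds.

For every $x$,
$$\|\nabla f_+(x)\|_*+\|\nabla f_-(x)\|_*\ge2\|E\|_*=\sum_j\mu_j .$$
So one of the instances has expected error at least $\frac12\sum_j\mu_j$, which proves (i).

(ii) Put $\mu_j=\min\{L_F,\gamma\zeta_j/(4D)\}$, and take $f_0(x)=\frac12\sum_j\mu_jx_{jj}^2$ and $E=D\operatorname{diag}(\mu)$. Assumption 3 follows from (8). The function $f_\pm$ has a minimizer $\mp\operatorname{diag}(D,\dots,D)$, and its gap at $x$ is $\frac12\sum_j\mu_j(x_{jj}\pm D)^2$. The two gaps sum to at least $D^2\sum_j\mu_j$. One of the expected gaps is at least half of this, which proves (ii). ∎

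## E Analysis of the Nuclear-Norm Median

The optimality condition for the median involves only the singular vectors of the residuals. We may therefore reshape their singular values, and we do so with a rational function that isolates one scale. Rational functions are a familiar tool for proving singular value decay (Beckermann and Townsend, 2017).

**Lemma 4 (One singular pair).** *Let $u,v$ be unit vectors with $Xv=su$ and $X^\top u=sv$, where $s\ge0$. Let $S\in\partial\|X-W\|_*$ and $\ell=1-u^\top Sv$. Then*
$$2s\ell\le(u-Sv)^\top Wv+u^\top W(v-S^\top u), \tag{9}$$
$$s^2\ell\le\|Wv\|^2+\|W^\top u\|^2. \tag{10}$$

*Proof.* Let $\psi(W)$ be the right side of (9). It is linear in $W$, and $\psi(X)=2s\ell$. Let $X-W=\sum_k\sigma_ky_kz_k^\top$ be a singular value decomposition with all $\sigma_k>0$. Since $Sz_k=y_k$ and $S^\top y_k=z_k$,
$$\psi(X-W)=-\sum_k\sigma_k\,(u^\top y_k-v^\top z_k)^2\le0 .$$
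This proves (9). Both $\|u-Sv\|^2$ and $\|v-S^\top u\|^2$ are at most $2\ell$. Hence $2s\ell\le\sqrt{2\ell}\,(\|Wv\|+\|W^\top u\|)$, and squaring gives (10). ∎

For $t>0$, let $w_t(s)=2ts/(t^2+s^2)$. Define $w_t(X)$ by applying $w_t$ to the singular values of $X$ and keeping the singular vectors. Since $w_t(s)>0$ exactly when $s>0$, we have $\partial\|w_t(X)\|_*=\partial\|X\|_*$.

**Lemma 5 (One scale).** *For all $X,Y\in\mathcal X$ and $p\le d$,*
$$\sum_{j\le p}s_j\big(w_t(X)-w_t(Y)\big)^2\le4\sum_{j\le p}\min\{1,\,s_j(X-Y)^2/t^2\}.$$

*Proof.* Let $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Its nonzero singular values are those of $X$, each repeated twice. Because $w_t$ is odd, the dilation of $w_t(X)$ is $w_t(\tilde X)$ in the functional calculus of symmetric matrices.

On the real line, $w_t=g+\bar g$ with $g(x)=t/(x+\mathrm it)$. Put
$$\Gamma=g(\tilde X)-g(\tilde Y)=t(\tilde X+\mathrm it)^{-1}(\tilde Y-\tilde X)(\tilde Y+\mathrm it)^{-1}.$$
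Since $|g(x)+\mathrm i/2|=1/2$ for real $x$, we have $\|\Gamma\|\le1$. Each resolvent has norm at most $1/t$, so also $s_j(\Gamma)\le s_j(\tilde X-\tilde Y)/t$.

The dilation of $w_t(X)-w_t(Y)$ is $\Gamma+\Gamma^*$. The triangle inequality for the norm $(\sum_{j\le2p}s_j^2)^{1/2}$ gives
$$2\sum_{j\le p}s_j\big(w_t(X)-w_t(Y)\big)^2\le4\sum_{j\le2p}s_j(\Gamma)^2\le8\sum_{j\le p}\min\{1,s_j(X-Y)^2/t^2\}.\qquad∎$$

**Proof of Theorem 5.** By translation, assume $A=0$. Optimality gives $S_i\in\partial\|M-Z_i\|_*$ with $\sum_{i=1}^nS_i=0$. Hence $\|\sum_{i\in\mathcal G}S_i\|\le b$.

Let $M=\sum_{j\le d}s_ju_jv_j^\top$ be a singular value decomposition, and put $\ell_{ij}=1-u_j^\top S_iv_j$. Then
$$\sum_{i\in\mathcal G}\ell_{ij}\ge G-b\qquad\text{for every }j. \tag{11}$$

(i) Fix $p$, and let $U=(u_1,\dots,u_p)$ and $V=(v_1,\dots,v_p)$. Sum (9) over $j\le p$, with $X=M$ and $W=Z_i$:
$$2\sum_{j\le p}s_j\ell_{ij}\le\langle Z_i,\;2UV^\top-S_iVV^\top-UU^\top S_i\rangle\le4\sum_{j\le p}s_j(Z_i).$$
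The last step is Ky Fan's inequality. Summing over good $i$ and using (11),
$$\sum_{j\le p}s_j\le\frac\gamma G\sum_{i\in\mathcal G}\sum_{j\le p}s_j(Z_i).$$
Apply Fan dominance to $M$ and $\frac\gamma G\sum_{i\in\mathcal G}\operatorname{diag}(s(Z_i))$, and then the triangle inequality.

(ii) Apply (10) with $X=w_t(M)$ and $W=w_t(M)-w_t(M-Z_i)$. This is allowed because $S_i\in\partial\|w_t(M-Z_i)\|_*$. Sum over $j\le p$ and over good $i$. Ky Fan's inequality, Lemma 5 and (11) give
$$(G-b)\sum_{j\le p}w_t(s_j)^2\le8\sum_{i\in\mathcal G}\sum_{j\le p}\min\{1,s_j(Z_i)^2/t^2\}.$$
This holds for every $p$. By summation by parts, we may insert the nonincreasing nonnegative weights $\min\{1,a_j/t\}$ on both sides. Integrating over $t>0$ then gives
$$(G-b)\sum_jJ(a_j,s_j)\le8\sum_{i\in\mathcal G}\sum_jH(a_j,s_j(Z_i)), \tag{12}$$
where
$$J(a,s)=\int_0^\infty\min\{1,a/t\}\,w_t(s)^2\,dt,\qquad H(a,s)=\int_0^\infty\min\{1,a/t\}\min\{1,s^2/t^2\}\,dt .$$
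Both integrals vanish if $a=0$ or $s=0$, so let $a,s>0$.

For the left side of (12), compute
$$J(s,s)=s\int_0^1\frac{4y^2\,dy}{(1+y^2)^2}+s\int_1^\infty\frac{4y\,dy}{(1+y^2)^2}=\frac{\pi s}2 .$$
Since $\min\{1,a/t\}\ge\min\{1,a/s\}\min\{1,s/t\}$, it follows that $J(a,s)\ge\frac\pi2\min\{a,s\}$.

For the right side, put $y=s/a$. If $y\le1$, then $H(a,s)\le2s\le3a\log(1+y)$. If $y\ge1$, then
$$H(a,s)=a\big(\tfrac32+\log y\big)\le3a\log(2\sqrt y)\le3a\log(1+y).$$
Substitute both bounds into (12). Part (ii) follows from $48/\pi<16$ and $16/(G-b)=8\gamma/G$.

(iii) Combine Lemma 1 with (ii), taking $A=\nabla f(x^k)$ and $a_j=s_j(A)$. The function $s\mapsto a\log(1+s/a)$ is increasing, concave and 1-Lipschitz. Jensen's inequality and (6) therefore give $\rho_k\le\Phi(x^k)+16\gamma e_k$, with $\Phi$ as in (iii). Conclude by (7) and Lemma 2. ∎

## F Separations

We first turn a single bad aggregation into a permanent failure.

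**Lemma 6 (Stalling).** *Let $Z_1,\dots,Z_n$ have good mean $A$, with $\|A\|\le1$. Suppose each good $Z_i-A$ has rank at most $r$ and norm at most $R$. Suppose also that every direction $S$ the method can produce from these messages satisfies $\langle A,S\rangle\le0$. Then the floor on $\mathcal P(r,R)$ is at least $\|A\|_*$, for every choice of $\eta$ and $\alpha$.*

*Proof.* Let $\varphi:\mathbb R\to\mathbb R$ have derivative $\varphi'(y)=\min\{1,\max\{0,1+y\}\}$. Define
$$f_i(x)=\varphi(\langle A,x\rangle)+\langle Z_i-A,x\rangle .$$
Then $f(x)=\varphi(\langle A,x\rangle)$ is bounded below, and the problem lies in $\mathcal P(r,R)$.

Start at $x^0=0$ with exact gradients, and let each Byzantine worker always send its $Z_i$. As long as $\langle A,x^k\rangle\ge0$, every good gradient and momentum equals $Z_i$. The next step then does not decrease $\langle A,x^k\rangle$. By induction, $\nabla f(x^k)=A$ for all $k$. ∎

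We also use the following observation about geometric medians in any norm. Suppose all $b$ Byzantine messages equal $X$, and the sum of the good distances has a subgradient at $X$ of dual norm less than $b$. Then $X$ is the unique median, by the subgradient inequality.

The attack on the nuclear-norm median needs a perturbation bound that is independent of dimension and conditioning. Li (1997) gives bounds of this kind in Frobenius norm. We need one in operator norm, for a special perturbation.

**Lemma 7 (Graded perturbation).** *Let $\Sigma$ be a positive diagonal matrix, $\Pi$ a permutation matrix, $|t|\le1/40$, and $T=I+t\Pi^\top$. The polar factor $Q$ of $T\Sigma T^{-\top}$ satisfies $\|Q-I\|\le19|t|$.*

*Proof.* Let $\nu(X)$ be the largest absolute row or column sum of $X$. This norm is submultiplicative, invariant under transposition, and monotone in the moduli of the entries. It also dominates $\|X\|$.

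Write $T\Sigma T^{-\top}=QB$ with $B$ symmetric, and set $X=TQ^\top T$. Then $X\Sigma=TBT^\top$ is symmetric. So $X_{jk}$ and $X_{kj}$ have the same sign, and
$$\nu(X-I)\le\nu(X+X^\top-2I).$$
Put $y=\nu(Q-I)$ and $\epsilon=2|t|+t^2$. We have $\nu(X-Q^\top)\le\epsilon(1+y)$ and $Q+Q^\top-2I=-(Q-I)^\top(Q-I)$. Therefore
$$y\le\nu(X-I)+\epsilon(1+y)\le y^2+3\epsilon(1+y).$$
Whenever $y\le1/2$, this implies $y\le9\epsilon\le19|t|<1/2$. The polar factor of an invertible matrix is continuous, and $y=0$ at $t=0$. Hence $y$ never reaches $1/2$ for $|t|\le1/40$, and the bound follows. ∎

**Proof of Theorem 6.**

*Part 1.* Apply Theorem 2 with $\lambda_j=1$, and with $\zeta_j=0$ for $j>r$. For the lower bound, use the construction of Theorem 4(i) with $\mu_j=b/G$ for $j\le r$ and $\mu_j=0$ otherwise. Both instances lie in $\mathcal P(r,R)$, and their gradient nuclear norms sum to at least $rb/G$ at every point.

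*Part 2.* The function $a\log(1+R/a)$ increases in $a$. So Theorem 5(iii) bounds the floor by $16\gamma r\log(1+R)$.

For the lower bound, put
$$t=\frac b{40G},\qquad\Lambda=t^{-2},\qquad p=\min\big\{\lfloor d/r\rfloor,\ \lfloor\log_\Lambda R\rfloor-1\big\}.$$
We show that the floor is at least $r(p-1)$ when $p\ge2$. Together with part 1, this gives the claimed order, because $\min\{d/r,\log_\Lambda R\}\le p+2$.

Let $\Sigma=\operatorname{diag}(\Lambda,\Lambda^2,\dots,\Lambda^p)$, and let $\Pi$ be the cyclic shift $\mathbf e_j\mapsto\mathbf e_{j+1}$ on $\mathbb R^p$. For $u=\pm t$, define
$$W_u=(u\Sigma\Pi-u^{-1}\Pi\Sigma)(I+u\Pi)^{-1}.$$
Since $u\Lambda=u^{-1}$, the first factor equals $u^{-1}(1-\Lambda^p)\mathbf e_1\mathbf e_p^\top$. Thus $W_u$ is supported on the first row, and
$$\|W_u\|\le\frac{\Lambda^p}{t(1-t)}\le\Lambda^{p+1}\le R .$$
Direct multiplication gives
$$\Sigma-W_u=u^{-1}\Pi\,(I+u\Pi^\top)\,\Sigma\,(I+u\Pi)^{-1}.$$
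By Lemma 7, the polar factor of $\Sigma-W_u$ is within $19t$ of $\operatorname{sign}(u)\Pi$.

Now replace each of these matrices by the direct sum of $r$ copies, padded with zeros to size $d\times d$. The padded polar factors remain subgradients. Let half of the good workers send $W_t$ and half send $W_{-t}$, and let the Byzantine workers send $\Sigma$. The good subgradients at $\Sigma$ sum to a matrix of norm at most $19tG<b$. So $\Sigma$ is the unique nuclear-norm median.

Let $\bar W=(W_t+W_{-t})/2$. Both $\bar W$ and the deviations $W_{\pm t}-\bar W$ are supported on $r$ rows and have norm at most $R$. By Weyl's inequality, the error $E=\Sigma-\bar W$ satisfies $s_j(E)\ge\Lambda>1$ for $j\le r(p-1)$. Let $(u_j,v_j)$ be its singular pairs, and set
$$A=-\sum_{j\le r(p-1)}u_jv_j^\top .$$
Translate all messages by $A-\bar W$. The good mean becomes $A$, and the median becomes $A+E$. For $j\le r(p-1)$, the pair $(u_j,v_j)$ is a singular pair of $A+E$ with value $s_j(E)-1>0$. Hence every $S\in\partial\|A+E\|_*$ has $\langle A,S\rangle=-r(p-1)$. Lemma 6 gives a floor of at least $r(p-1)$.

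*Part 3.* For a Frobenius median $M$, comparing the objective at $M$ and at any $A$ gives
$$\|M-A\|_F\le\frac\gamma G\sum_{i\in\mathcal G}\|Z_i-A\|_F .$$
By Lemma 1, $\rho_k\le2\gamma\sqrt d\,(R\sqrt r+e_k)$. Then (7) and Lemma 2 bound the floor by $2\gamma R\sqrt{rd}$.

For the lower bound, let $W$ be the $d\times d$ cyclic shift with all but its first $r$ columns set to zero. Then $\langle W,I\rangle=0$ and $\|W\|_F^2=r$. Put
$$A=\epsilon I,\qquad\epsilon=\min\Big\{1,\frac{bR\sqrt r}{2G\sqrt d}\Big\}.$$
Let the good workers send $A\pm RW$ in equal numbers, and let the Byzantine workers send $-A$. At $-A$, the gradient of the sum of the good distances has Frobenius norm
$$\frac{2G\epsilon\sqrt d}{\sqrt{4\epsilon^2d+rR^2}}<b .$$
So the median is $-A$, and the direction is $S=-I$. Lemma 6 gives a floor of at least $\epsilon d$.

*Part 4.* Let $\mathbf 1$ be the all-ones vector. Let $G-b$ good workers and all Byzantine workers send $Z=I-2\mathbf 1\mathbf 1^\top$. Let the remaining $b$ good workers send $I+2\frac{G-b}b\mathbf 1\mathbf 1^\top$.

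The good mean is $I$. The good deviations have rank one and norm at most $2dG/b$. Since $G$ messages equal $Z$, an exact aggregator returns $Z$. Finally,
$$\langle I,Z\rangle=\langle I,\operatorname{sign}(Z)\rangle=-d<0 .$$
Lemma 6 gives floor $d$ for all three updates. ∎
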